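\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill $\Box$\medskip}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\Bd}{\mathscr{B}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tr}{{\rm Tr}}

\begin{document}

\title{Observability and Asymptotically Perfect State Recovery for Finite-Level Quantum Systems Driven by Arbitrary Gaussian White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the output of a finite-dimensional Markovian open quantum system contains the whole initial state of the system. The system is coupled linearly, without scattering, to several boson fields in an arbitrary zero-mean jointly Gaussian white noise state. The observer receives all the output fields, but has no record of the input and no access to its purification. We prove that the following are equivalent: the master equation has a unique stationary state; the law of the heterodyne record on an arbitrarily short interval determines the initial state; a quantum operation on the output up to time $t$ restores the initial state, including its entanglement with other systems, with an error exponentially small in $t$; and the output fields generate the whole algebra of the system and its inputs. No equilibrium or weak coupling assumption is made, and the temperatures and squeezing are arbitrary. As an application, noninteracting systems of this kind, driven by different fields of one jointly Gaussian family, have a unique joint stationary state exactly when each has a unique stationary state.
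\end{abstract}

\section{Introduction}
\label{sec:intro}

Quantum filtering theory, founded by Belavkin \cite{Bel92}, describes how an open quantum system is estimated from measurements of the fields that leave it; see \cite{BvHJ07} for an introduction. Nurdin \cite{Nur14} obtained the filter for linear measurements on a multiple input multiple output (MIMO) system whose inputs are in an arbitrary zero-mean jointly Gaussian white noise state. The thermal and squeezed cases were recently revisited in \cite{Gou25,GR26}. These derivations use the Araki--Woods representation, which purifies the input by adding a second set of fields that the observer cannot reach. This raises a question that comes before the choice of any filter. How much of the system's state is present in the physical output, and how much can be retrieved only with the help of the purifying fields?

For vacuum inputs the answer is known. There is nothing to purify, so what the system forgets can be recovered from the output \cite{BG07,KSW08}. For mixed inputs this argument fails, because the noise may encrypt the state with a key that is stored in the purifying fields. Indeed, a qubit that collides repeatedly with probes in a mixed state can relax completely and leave no trace in the probes (Remark \ref{rem:main}). Linear oscillators are known to escape this problem, which is the basis of the protocols for state transfer through thermal waveguides in \cite{VGPZ17,XZJR17}. Those protocols rely on linearity, and the corresponding direct transfer between two-level atoms is spoiled by thermal noise \cite{XZJR17}.

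For nonlinear systems the available results are criteria that must be checked model by model. Van Handel \cite{vH09} expressed observability of a quantum filter as a rank condition and showed that it implies stability of the filter. The work closest to ours is the scattering theory of K\"ummerer and Maassen \cite{KM00}. In discrete time and in the presence of faithful stationary states, their asymptotic completeness has been characterized by ergodicity of a doubled system \cite{Goh04,GKL06} and by observability \cite{Goh12,GHK17}, and it has been verified for models such as the micromaser \cite{GHK17}. In that generality it does not follow from relaxation of the system itself.

We prove that for Gaussian quantum white noise it does. If a finite-dimensional system has a unique stationary state, then its physical outputs, taken together, are observable and carry off its entire quantum state at an exponential rate. This holds at all finite temperatures, in or out of equilibrium, and the condition is also necessary. To our knowledge the implication was not previously known for general systems, even with a single thermal input. The main new step is an algebraic result, Proposition \ref{prop:words}, which shows that an unobservable part of the dynamics cannot decay unless it is invisible to all products of the system's coefficients.

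Section \ref{sec:prelim} reviews Gaussian fields, the input-output model, and the fidelity of states on a von Neumann algebra. In Section \ref{sec:main} we state the main theorem, prove observability, pass from observability to recovery, and then treat systems with correlated inputs. Section \ref{sec:conclu} concludes the paper.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Notation.} We write $\imath=\sqrt{-1}$. For a matrix $X$ of numbers or operators, $X^*$, $X^{\top}$ and $X^{\#}$ denote the adjoint, the transpose and the entrywise adjoint. The system Hilbert space $\h$ has dimension $d<\infty$ throughout. $\Bd(\mathcal{H})$ is the algebra of bounded operators on $\mathcal{H}$, and $\mathscr{A}'$ is the commutant of $\mathscr{A}$. Tensor products of algebras are von Neumann tensor products. We omit identity factors and reorder tensor factors when this causes no ambiguity. The completely bounded norm $\|\cdot\|_{\rm cb}$ of a map in the Heisenberg picture is the diamond norm of the corresponding map on states.

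\subsection{Gaussian fields and their algebras}
\label{sec:fields}

Let $A=(A_1,\ldots,A_{n'})^{\top}$ be the annihilation processes on the boson Fock space $\F$ over $L^2([0,\infty);\mathbb{C}^{n'})$, with vacuum vector $\Omega$. We use the quantum It\={o} calculus of \cite{HP84,KRP92}. The $n$ input fields are
\begin{equation}
B(t)=C_-A(t)+C_+A(t)^{\#}, \label{eq:AW}
\end{equation}
where the $n\times n'$ matrices $C_{\pm}$ satisfy $C_-C_-^*-C_+C_+^*=I$ and $C_-C_+^{\top}=C_+C_-^{\top}$. Every zero-mean jointly Gaussian white noise state of $n$ fields has such a generalized Araki--Woods representation; see \cite[Section 2.1]{Nur14}.

For $u\in L^2([0,\infty);\mathbb{C}^n)$ define the Weyl operator
$$
W(u)=\exp\sum_{a=1}^n\int_0^{\infty}\bigl(u_a\,dB_a^*-\bar u_a\,dB_a\bigr).
$$
Let $\M$ be the von Neumann algebra generated by these operators. Let $\M_t$ be the one generated by those with $u$ supported in $[0,t]$, acting on the Fock space $\F_t$ of that interval. The linear span of the $W(u)$ with $u$ a step function on $[0,t]$ is $\sigma$-weakly dense in $\M_t$. The commutant $\M_t'\subset\Bd(\F_t)$ describes the purifying fields. Identifying $[s,s+t]$ with $[0,t]$, we have
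$$
\F_{s+t}=\F_s\otimes\F_t,\qquad \M_{s+t}=\M_s\otimes\M_t,\qquad \M_{s+t}'=\M_s'\otimes\M_t'.
$$

The symmetrized covariance matrix of the $2n$ field quadratures is positive definite. By Williamson's theorem \cite{Wil36}, a constant symplectic change of these quadratures therefore brings the It\={o} table to the form
\begin{equation}
dB_adB_b^*=\delta_{ab}(N_a+1)dt,\quad dB_a^*dB_b=\delta_{ab}N_a\,dt,\quad dB_adB_b=0, \label{eq:thermal}
\end{equation}
with $N_a\geq0$. We call these \emph{thermal coordinates} and set
$$
q_a=\frac{N_a}{N_a+1}\in[0,1).
$$
The change of coordinates does not affect the algebras $\M_t$.

\subsection{The open system and its output}
\label{sec:system}

The system has a Hamiltonian $H=H^*\in\Bd(\h)$ and coupling operators $L=(L_1,\ldots,L_n)^{\top}$ with $L_a\in\Bd(\h)$. As in \cite{Nur14}, the joint evolution is the unitary solution of the quantum stochastic differential equation (QSDE)
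\begin{equation}
dU(t)=(d\Xi(t)+G\,dt)U(t),\quad U(0)=I,\qquad d\Xi=\sum_a(L_a\,dB_a^*-L_a^*\,dB_a), \label{eq:QSDE}
\end{equation}
where $G\,dt=-\imath H\,dt+\frac12(d\Xi)^2$. With $\ell=C_-^*L-C_+^{\top}L^{\#}$ we have $d\Xi=dA^*\ell-\ell^*dA$ and $G=-\imath H-\frac12\ell^*\ell$. The master equation is $\dot\rho=\Lc\rho$, where $\Lc\rho=G\rho+\rho G^*+\sum_k\ell_k\rho\ell_k^*$. A \emph{stationary state} is a density operator $\rho$ with $\Lc\rho=0$.

The differential $d\Xi$ is unchanged when $B$ and $L$ undergo the same symplectic transformation. We may therefore pass to thermal coordinates, in which
\begin{align}
\Lc\rho&=G\rho+\rho G^*+\sum_a\bigl((N_a+1)L_a\rho L_a^*+N_aL_a^*\rho L_a\bigr), \label{eq:Lind}\\
G&=-\imath H-\frac12\sum_a\bigl((N_a+1)L_a^*L_a+N_aL_aL_a^*\bigr).\notag
\end{align}

The evolution does not act on the purifying fields, that is,
\begin{equation}
U(t)\in\Bd(\h)\otimes\M_t. \label{eq:local}
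\end{equation}
Indeed, by Araki's duality theorem \cite{Ara63}, $\M_t'$ is generated by those Weyl operators of $A$ that commute with $\M_t$. Their test functions $g$ satisfy $C_-g+C_+g^{\#}=0$ almost everywhere, so the differential $dA^*g-g^*dA$ commutes with $d\Xi$ under the It\={o} product. If $w(s)$ is the Weyl operator of $A$ with test function $g1_{[0,s]}$, then $wU$ and $Uw$ solve the same QSDE, and hence they are equal.

Define an isometry $V_t:\h\to\h\otimes\F_t$ and a map $\Phi_t:\M_t\to\Bd(\h)$ by
$$
V_t\psi=U(t)(\psi\otimes\Omega),\qquad \Phi_t(m)=V_t^*(I\otimes m)V_t.
$$
The cocycle property of $U$ gives $V_{s+t}=V_tV_s$, where $V_t$ acts on the system factor, and $\Phi_{s+t}(m)=\Phi_s(m)$ for $m\in\M_s$. The output fields $B^{\rm out}(s)=U(s)^*B(s)U(s)$, $s\leq t$, generate the algebra
$$
\mathscr{O}_t=U(t)^*(I\otimes\M_t)U(t),
$$
which increases with $t$. Thus $\Phi_t$ is the channel from the initial system to the physical output, written in the Heisenberg picture.

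Heterodyne detection measures the commuting process $Y(t)=B^{\rm out}(t)+A_0(t)^{\#}$, where $A_0$ consists of $n$ additional vacuum fields. Its real and imaginary parts form a linear measurement in the sense of \cite{Nur14}. If the initial state is $\rho$, the characteristic functional of $Y$ on $[0,T]$ is
\begin{equation}
u\mapsto e^{-\|u\|^2/2}\,\Tr\bigl(\rho\,\Phi_T(W(u))\bigr). \label{eq:char}
\end{equation}

\subsection{Fidelity}

We need the following standard consequence of Uhlmann's theorem \cite{Uhl76}. Since $\M_t$ need not be of type I, we include a proof.

\begin{lemma}
\label{lem:fid}
Let $\mathscr{A}$ be a von Neumann algebra on $\mathcal{H}$, and let $\omega_{\xi},\omega_{\zeta}$ be the states of $\mathscr{A}$ given by unit vectors $\xi,\zeta$. Put $F=\max\{|\langle\xi,y\zeta\rangle|:\,y\in\mathscr{A}',\ \|y\|\leq1\}$. Then
$$
2(1-F)\leq\|\omega_{\xi}-\omega_{\zeta}\|\leq2\sqrt{1-F^2}.
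$$
\end{lemma}
\begin{proof}
The maximum exists by weak compactness. For a contraction $y\in\mathscr{A}'$, the vectors $(\xi,0)$ and $(y\zeta,(I-y^*y)^{1/2}\zeta)$ of $\mathcal{H}\oplus\mathcal{H}$ represent $\omega_{\xi}$ and $\omega_{\zeta}$. Their inner product is $\langle\xi,y\zeta\rangle$, so the formula for the distance between pure states gives the upper bound.

In the standard form of $\mathscr{A}$, the two states have representing vectors $\xi_0,\zeta_0$ with $\|\xi_0-\zeta_0\|^2\leq\|\omega_{\xi}-\omega_{\zeta}\|$ \cite[Lemma 2.10]{Haa75}. The maps $X\xi\mapsto X\xi_0$ and $X\zeta\mapsto X\zeta_0$, $X\in\mathscr{A}$, extend to intertwining partial isometries $v_1$ and $v_2$. Then $y=v_1^*v_2\in\mathscr{A}'$ satisfies $\langle\xi,y\zeta\rangle=\langle\xi_0,\zeta_0\rangle$, which gives the lower bound.
\end{proof}

\section{Main results}
\label{sec:main}

\begin{theorem}
\label{thm:main}
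Let $\dim\h<\infty$, let the inputs be any fields of the form (\ref{eq:AW}), and let the evolution be given by (\ref{eq:QSDE}). The following are equivalent.
\begin{enumerate}
\item[(i)] The master equation has exactly one stationary state.
\item[(ii)] (Observability.) For some $T>0$, or equivalently for every $T>0$, the law of the heterodyne record on $[0,T]$ determines the initial state.
\item[(iii)] (Recovery.) There are constants $c,\gamma>0$ and unital completely positive maps $R_t:\Bd(\h)\to\M_t$ such that
$$
\|\Phi_t\circ R_t-{\rm id}\|_{\rm cb}\leq ce^{-\gamma t}\qquad(t\geq0).
$$
\item[(iv)] (Completeness of the output.) The algebras $\mathscr{O}_t$, $t\geq0$, generate $\Bd(\h)\otimes\M$.
\item[(v)] (Decoupling.) There are constants $c,\gamma>0$ with the following property. If $\mathfrak{r}$ is a finite-dimensional Hilbert space and $\rho,\rho'$ are states on $\mathfrak{r}\otimes\h$ with the same marginal on $\mathfrak{r}$, then the restrictions of $V_t\rho V_t^*$ and $V_t\rho'V_t^*$ to $\Bd(\mathfrak{r}\otimes\h)\otimes\M_t'$ differ in norm by at most $ce^{-\gamma t}$.
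\end{enumerate}
\end{theorem}

Statement (iv) is a form of asymptotic completeness, taken in the direction of time in which the system is carried into the output. We first describe the unobservable subspace, then show that (i) implies observability on the support of the stationary state, and finally convert observability into decoupling and recovery. Thermal coordinates are used in Sections \ref{sec:unobs} and \ref{sec:obs}.

\subsection{The unobservable subspace}
\label{sec:unobs}

For $\delta\in\Bd(\h)$ put
$$
D_a\delta=L_a\delta-q_a\delta L_a,\qquad E_a\delta=\delta L_a^*-q_aL_a^*\delta.
$$
Let $\Nc$ be the set of $\delta$ such that $\Tr(\Pi\delta)=0$ for every product $\Pi$ of the maps $\Lc,D_a,E_a$, including the empty product. It is a subspace of traceless operators and is invariant under these maps. The next lemma is the version of the rank condition of \cite{vH09} that applies to our model.

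\begin{lemma}
\label{lem:unobs}
For every $T>0$,
$$
\Nc=\{\delta\in\Bd(\h):\ \Tr(\delta\,\Phi_T(m))=0\ \hbox{for all }m\in\M_T\}.
$$
The law of the heterodyne record on $[0,T]$ determines the initial state if and only if $\Nc=\{0\}$.
\end{lemma}
\begin{proof}
For a step function $u$, define $\delta_t$ by
$$
\Tr(\delta_tX)=\Tr\bigl(\delta\,V_t^*(X\otimes W(u1_{[0,t]}))V_t\bigr),\qquad X\in\Bd(\h).
$$
The It\={o} rule and (\ref{eq:thermal}) give
$$
\dot\delta_t=\Lc_{u(t)}\delta_t-\sum_a(N_a+\tfrac12)|u_a(t)|^2\delta_t,\qquad
\Lc_v=\Lc+\sum_a(N_a+1)(v_aE_a-\bar v_aD_a).
$$
Suppose that $u$ takes the values $v^1,\ldots,v^k$ on consecutive intervals of lengths $t_1,\ldots,t_k$, with $\sum t_i\leq T$, and vanishes afterwards. Then $\Tr(\delta\,\Phi_T(W(u)))$ is a positive multiple of
$$
\Tr\bigl(e^{t_k\Lc_{v^k}}\cdots e^{t_1\Lc_{v^1}}\delta\bigr).
$$
This is zero if $\delta\in\Nc$. Conversely, if it is always zero, differentiation at $t_1=\cdots=t_k=0$ gives $\Tr(\Lc_{v^k}\cdots\Lc_{v^1}\delta)=0$. The complex span of the $\Lc_v$ contains $\Lc$, $D_a$ and $E_a$, so $\delta\in\Nc$. This proves the first assertion.

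It follows that $\Nc$ is closed under adjoints. If it is nonzero, it therefore contains the difference of two distinct states. The second assertion now follows from (\ref{eq:char}).
\end{proof}

\subsection{Observability from uniqueness of the stationary state}
\label{sec:obs}

Let $\mathfrak{B}\subset\Bd(\h)$ be the unital algebra generated by $G$, all the $L_a$, and those $L_a^*$ for which $q_a>0$. When $q_a>0$, the maps $D_a$ and $E_a$ combine left and right multiplication in a fixed ratio, so the definition of $\Nc$ gives no direct control of $\Tr(X\delta)$ for $X\in\mathfrak{B}$. The following proposition provides this control.

\begin{proposition}
\label{prop:words}
If $\Lc$ is injective on $\Nc$, then $\Tr(X\delta)=0$ for all $X\in\mathfrak{B}$ and $\delta\in\Nc$.
\end{proposition}

The idea is to take a shortest product of generators that does not annihilate $\Nc$ and to move its factors around the trace, as in Gaudin's proof of the thermal Wick theorem \cite{Gau60}. To leading order the trace is cyclic, up to powers of the $q_a$. Two orders further down, a full turn produces $\Lc$ together with an error term. In a Fourier basis the error is small at high frequencies, and the high frequencies determine all the others.

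\medskip
\begin{proof}
\emph{Step 1. Two relations.} Put $Z=G+\sum_aN_aL_aL_a^*$. Then $Z$ can replace $G$ as a generator of $\mathfrak{B}$, and expansion of the right hand side below shows that
\begin{equation}
\Lc\delta=[Z,\delta]+\sum_a(N_a+1)[L_a,E_a\delta]. \label{eq:LZ}
\end{equation}
From now on we regard the generators as free noncommuting letters. The letter $Z$ has length $2$ and weight $1$. The others are called \emph{field letters} and have length $1$. They are the $L_a$, with weight $\lambda_{L_a}=q_a$, and the $L_a^*$ for which $q_a>0$, with weight $\lambda_{L_a^*}=1/q_a$. No field letter has weight $1$. The length of a word is the sum of the lengths of its letters, and its weight is the product of their weights.

For a field letter $x$ let $D_x\delta=x\delta-\lambda_x\delta x$. This map is $D_a$ or $-q_a^{-1}E_a$, so it preserves $\Nc$. For a word $w$ of length $r$, let $f_r(w)$ be the linear functional $\delta\mapsto\Tr(w\delta)$ on $\Nc$. Set $f_r(w)=0$ if $w$ has any other length. There are finitely many words of each length, so $f_r$ extends linearly to formal power series in the letters. We write composition of a functional with a map of $\Nc$ as multiplication on the right.

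Cyclicity of the trace gives
\begin{equation}
f_r(wx)-\lambda_xf_r(xw)=f_{r-1}(w)D_x. \label{eq:R1}
\end{equation}
Since $(N_a+1)(1-q_a)=1$, this implies
$$
(N_a+1)f_{r-1}(wL_a-L_aw)=(N_a+1)f_{r-2}(w)D_a-f_{r-1}(L_aw).
$$
Together with (\ref{eq:LZ}) we obtain
\begin{equation}
f_r(wZ-Zw)=f_{r-2}(w)\mathcal{K}+\sum_af_{r-1}(L_aw)E_a, \label{eq:R2}
\end{equation}
where $\mathcal{K}=\Lc-\sum_a(N_a+1)D_aE_a$.

Suppose that the proposition is false. Let $p\geq0$ be minimal such that $f_p\neq0$, and write $\tau=f_p$. By (\ref{eq:R1}) and (\ref{eq:R2}), $\tau(wx)=\lambda_x\tau(xw)$ and $\tau(wZ)=\tau(Zw)$. Moving every letter of $w$ once from the right end to the left end shows that
\begin{equation}
\tau(w)=0\quad\hbox{unless $w$ has weight $1$}. \label{eq:weight}
\end{equation}
Let $k\geq0$ be the least number of field letters in a word with $\tau(w)\neq0$. We shall reach a contradiction by showing that $\tau$ vanishes on all words with $k$ field letters.

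\medskip
\emph{Step 2. Fourier modes.} A \emph{mode} is a pair $(x,\nu)$, where $x$ is a field letter of positive weight and $\nu\in\mathbb{C}$ satisfies $e^{-\nu}=\lambda_x$. Note that ${\rm Re}\,\nu\neq0$. Let $J$ be a finite indexed family of modes $(x_j,\nu_j)$, with repetitions allowed. Write $\lambda_j=\lambda_{x_j}$ and $\nu_J=\sum_j\nu_j$. If $J$ has $l$ members, define the formal series
\begin{multline*}
Q_J(\alpha,\beta)=\sum_{\pi}\int_{\alpha<s_1<\cdots<s_l<\beta}e^{\sum_i\nu_{\pi(i)}s_i}\\
\times e^{(s_1-\alpha)Z}x_{\pi(1)}e^{(s_2-s_1)Z}\cdots x_{\pi(l)}e^{(\beta-s_l)Z}\,ds,
\end{multline*}
where $\pi$ runs over the orderings of $J$. For the empty family, $Q_{\emptyset}(\alpha,\beta)=e^{(\beta-\alpha)Z}$. We also need this series with an extra letter $L_a$ placed at the time $s$:
$$
Q_J^a(\alpha,s,\beta)=\sum_{J'\subset J}Q_{J'}(\alpha,s)\,L_a\,Q_{J\setminus J'}(s,\beta).
$$
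Abbreviate $Q_J=Q_J(0,1)$ and $Q_J^a(s)=Q_J^a(0,s,1)$. Then $Q_J^a(0)=L_aQ_J$ and $Q_J^a(1)=Q_JL_a$.

Translating all time arguments by $t$ multiplies either series by $e^{\nu_Jt}$. Differentiation at $t=0$ gives
$$
\nu_JQ_J=Q_JZ-ZQ_J+\sum_{j\in J}\bigl(\lambda_j^{-1}Q_{J\setminus j}\,x_j-x_j\,Q_{J\setminus j}\bigr).
$$
Applying $f_r$ and using (\ref{eq:R1}) and (\ref{eq:R2}), we find
\begin{equation}
\nu_Jf_r(Q_J)=f_{r-2}(Q_J)\mathcal{K}+\sum_bf_{r-1}(L_bQ_J)E_b+\sum_{j\in J}\lambda_j^{-1}f_{r-1}(Q_{J\setminus j})D_{x_j}. \label{eq:star}
\end{equation}
In the same way,
\begin{multline}
\Bigl(\nu_J-\frac{d}{ds}\Bigr)f_r(Q^a_J(s))=f_{r-2}(Q^a_J(s))\mathcal{K}+\sum_bf_{r-1}(L_bQ^a_J(s))E_b\\
+\sum_{j\in J}\lambda_j^{-1}f_{r-1}(Q^a_{J\setminus j}(s))D_{x_j}. \label{eq:star2}
\end{multline}

\medskip
\emph{Step 3. An equation for $\tau$.} Let $J$ have $k$ members. Equation (\ref{eq:star}) with $r=p$ shows that $\tau(Q_J)=0$ if $\nu_J\neq0$. Assume therefore that $\nu_J=0$. Then $\prod_j\lambda_j=1$ and $\nu_{J\setminus j}=-\nu_j$. Put
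$$
\sigma_{ja}=\tau(L_aQ_{J\setminus j}).
$$
By (\ref{eq:weight}), $\sigma_{ja}=0$ unless $q_a=\lambda_j$. Equation (\ref{eq:star2}) for $J\setminus j$ with $r=p$ gives
\begin{equation}
\tau(Q^a_{J\setminus j}(s))=e^{-\nu_js}\sigma_{ja}. \label{eq:sigma}
\end{equation}
If $q_a=\lambda_j$, then $(L_a,\nu_j)$ is a mode. Let $J(j,a)$ be the family obtained by putting it in place of $(x_j,\nu_j)$. Since $Q_{J(j,a)}=\int_0^1e^{\nu_js}Q^a_{J\setminus j}(s)\,ds$, we get
\begin{equation}
\sigma_{ja}=\tau(Q_{J(j,a)})\qquad\hbox{if }q_a=\lambda_j. \label{eq:swap}
\end{equation}

We next compute two quantities of order $p+1$. Use (\ref{eq:star}) for $J\setminus j$ with $r=p+1$. The first term on the right vanishes by minimality of $p$, and the last sum by minimality of $k$. Hence
\begin{equation}
f_{p+1}(Q_{J\setminus j})=-\nu_j^{-1}\sum_a\sigma_{ja}E_a. \label{eq:first}
\end{equation}
Now use (\ref{eq:star2}) for $J$ with $r=p+1$. The first term on the right again vanishes. So does the sum over $b$, by (\ref{eq:weight}), because its words have weight $q_aq_b<1$. Inserting (\ref{eq:sigma}) and integrating over $s\in[0,1]$ gives
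$$
f_{p+1}(L_aQ_J)-f_{p+1}(Q_JL_a)=\sum_j\frac{1-\lambda_j}{\lambda_j\nu_j}\,\sigma_{ja}D_{x_j}.
$$
By (\ref{eq:R1}) the left hand side is $(1-q_a)f_{p+1}(L_aQ_J)-\tau(Q_J)D_a$. Only indices with $\lambda_j=q_a$ contribute on the right. Therefore
\begin{equation}
f_{p+1}(L_aQ_J)=(N_a+1)\tau(Q_J)D_a+\sum_j\frac{1}{\lambda_j\nu_j}\,\sigma_{ja}D_{x_j}. \label{eq:second}
\end{equation}

Finally, substitute (\ref{eq:first}) and (\ref{eq:second}) into (\ref{eq:star}) for $J$ with $r=p+2$. The left hand side is zero, and $\mathcal{K}+\sum_a(N_a+1)D_aE_a=\Lc$. We arrive at
\begin{equation}
\tau(Q_J)\Lc+\sum_{j,a}\frac{1}{\lambda_j\nu_j}\,\sigma_{ja}\,(D_{x_j}E_a-E_aD_{x_j})=0. \label{eq:key}
\end{equation}
Recall that $\Lc$ is invertible on $\Nc$. If $k=0$, the sum is empty and $\tau(e^Z)=0$. Since at most one power of $Z$ has length $p$, this is already a contradiction. So let $k\geq1$.

\medskip
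\emph{Step 4. High frequencies.} Fix $\nu=(\nu_1,\ldots,\nu_k)$ with sum zero. Let $\mu$ be the maximum of $\|\tau(Q_J)\|$ over the finitely many families $J$ with these frequencies. By (\ref{eq:swap}), $\|\sigma_{ja}\|\leq\mu$ for each of these families. Hence (\ref{eq:key}) gives
$$
\mu\leq\frac{C\mu}{\min_j|\nu_j|},
$$
with $C$ independent of $\nu$. Thus $\tau(Q_J)=0$ whenever $|\nu_j|>C$ for all $j$.

\medskip
\emph{Step 5. All frequencies.} Let $J$ be any family of $k$ modes with $\nu_J=0$. Consider the subspace of those $v\in\mathbb{R}^k$ such that $\sum_{j\in J'}v_j=0$ for every subfamily $J'$ with $\nu_{J'}=0$. It is defined by rational equations and contains ${\rm Re}\,\nu$, which has no zero coordinate. So it contains an integer vector $v$ with no zero coordinate. For $z\in\mathbb{Z}$, let $J_z$ be the family of modes $(x_j,\nu_j+2\pi\imath zv_j)$. Its frequencies sum to zero, and by Step 4, $\tau(Q_{J_z})=0$ for all large $z$.

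The coefficient of a given word in $Q_{J_z}$ is a finite sum of integrals
$$
\int_{0<s_1<\cdots<s_l<1}e^{\theta_1s_1+\cdots+\theta_ls_l}\,ds.
$$
Here the $\theta_i$ are the frequencies of $J_z$ in some order, with a zero inserted for each letter $Z$. By the Hermite--Genocchi formula for divided differences \cite{dB05}, such an integral is the sum of the residues of
$$
\zeta\mapsto\frac{e^{\zeta}}{\prod_{i=0}^l(\zeta-\zeta_i)},\qquad\zeta_i=\sum_{i'>i}\theta_{i'}.
$$
The numbers $e^{\zeta_i}$ do not depend on the integer $z$. Each difference $\zeta_i-\zeta_{i'}$ is affine in $z$, and by the choice of $v$ it is either identically zero or nonzero at $z=0$. Consequently there is a vector-valued rational function of $z$, regular at $0$, that agrees with $\tau(Q_{J_z})$ at $z=0$ and at all large integers $z$. It has infinitely many zeros, so it is zero. Hence $\tau(Q_J)=0$ for every family of $k$ modes.

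\medskip
\emph{Step 6. Fourier inversion.} Fix field letters $x_1,\ldots,x_k$ of positive weight. We can write
$$
\tau(Q_J)=\int_{[0,1]^k}e^{\sum_j\nu_js_j}g(s)\,ds,
$$
where $g$ is piecewise polynomial and does not depend on $\nu$. The $\nu_j$ range independently over $-\log\lambda_j+2\pi\imath\mathbb{Z}$. Uniqueness of Fourier coefficients therefore gives $g=0$ almost everywhere. On the region $s_1<\cdots<s_k$,
$$
g(s)=\sum_{2(i_0+\cdots+i_k)=p-k}\tau(Z^{i_0}x_1Z^{i_1}\cdots x_kZ^{i_k})\prod_{j=0}^k\frac{\Delta_j^{i_j}}{i_j!},
$$
where $\Delta_j=s_{j+1}-s_j$, $s_0=0$ and $s_{k+1}=1$. This is a homogeneous polynomial in the $\Delta_j$ that vanishes on the open simplex, so all its coefficients vanish. Words containing a letter of weight zero are covered by (\ref{eq:weight}). Thus $\tau$ vanishes on every word with $k$ field letters, contrary to the choice of $k$.
\end{proof}

\begin{lemma}
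\label{lem:support}
Suppose that there is exactly one stationary state $\rho_{\infty}$, and let $P$ be its support projection. Then
\begin{equation}
(I-P)V_tP=0,\qquad\lim_{t\to\infty}V_t^*(I-P)V_t=0,\qquad P\Phi_1(\M_1)P=P\Bd(\h)P. \label{eq:P}
\end{equation}
\end{lemma}
\begin{proof}
For any state $\rho$, every limit point of $T^{-1}\int_0^Te^{t\Lc}\rho\,dt$ as $T\to\infty$ is stationary. By linearity, the time averages of $e^{t\Lc}\delta$ converge to $\Tr(\delta)\rho_{\infty}$ for every $\delta$. In particular $\Lc$ is injective on traceless operators, so Proposition \ref{prop:words} applies.

Since $\Tr(\rho_{\infty}V_t^*(I-P)V_t)=0$, we have $(I-P)V_tP=0$. Thus $V_t^*(I-P)V_t\leq I-P$, and by the semigroup property these operators decrease with $t$. Their time averages tend to zero, so they tend to zero.

Compressing $\Lc\rho_{\infty}=0$ by $I-P$ and using (\ref{eq:Lind}) shows that $P\h$ is invariant under all $L_a$, and under $L_a^*$ when $N_a>0$. Then $0=(I-P)\Lc\rho_{\infty}=(I-P)G\rho_{\infty}$, so $P\h$ is invariant under $\mathfrak{B}$. Conversely, $\Lc$ preserves the operators supported on any nonzero $\mathfrak{B}$-invariant subspace, so such a subspace supports a stationary state. Hence $\mathfrak{B}$ acts irreducibly on $P\h$, and Burnside's theorem gives $P\mathfrak{B}P=P\Bd(\h)P$.

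If $\delta=P\delta P$ annihilates $\Phi_1(\M_1)$, then $\delta\in\Nc$ by Lemma \ref{lem:unobs}. By Proposition \ref{prop:words} it annihilates $\mathfrak{B}$, so $\delta=0$. This proves the last identity in (\ref{eq:P}).
\end{proof}

\subsection{Recovery of the quantum state from the output}
\label{sec:recovery}

The next proposition is a quantitative counterpart of the passage from observability to asymptotic completeness in \cite{Goh12,GHK17}. It does not require a faithful stationary state.

\begin{proposition}
\label{prop:decouple}
If a projection $P\in\Bd(\h)$ satisfies (\ref{eq:P}), then statement (v) of Theorem \ref{thm:main} holds.
\end{proposition}
\begin{proof}
Choose matrix units $e_{ij}$ of $\Bd(P\h)$ and elements $m_{ij}\in\M_1$ with $P\Phi_1(m_{ij})P=e_{ij}$. Put
$$
\kappa=1+\sum_{i,j}\|m_{ij}\|,\qquad\eta=\sqrt{1-\kappa^{-2}}<1.
$$
Let $\mathscr{E}$ be any von Neumann algebra. For a normal Hermitian functional $\chi$ on $\mathscr{E}\otimes\Bd(\h)$, define $\chi_t(X)=\chi(V_t^*XV_t)$ on $\mathscr{E}\otimes\M_t'\otimes\Bd(\h)$. Clearly $\|\chi_t\|\leq\|\chi\|$. Call $\chi$ \emph{balanced} if it vanishes on $\mathscr{E}\otimes I$, and \emph{supported by $P$} if $\chi(PXP)=\chi(X)$ for all $X$. Each property passes from $\chi$ to $\chi_t$, with $\mathscr{E}\otimes\M_t'$ in place of $\mathscr{E}$. For the first this follows from (\ref{eq:local}), and for the second from $(I-P)V_tP=0$.

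We claim that if $\chi$ has both properties, then
\begin{equation}
\|\chi_1\|\leq\eta\|\chi\|. \label{eq:contract}
\end{equation}
We may assume $\|\chi\|=2$. The Jordan decomposition writes $\chi$ as the difference of two normal states on $\mathscr{E}\otimes\Bd(P\h)$ that agree on $\mathscr{E}$. Represent $\mathscr{E}$ with infinite multiplicity on a space $\mathcal{H}$, so that these states are given by unit vectors $\xi_{\pm}\in\mathcal{H}\otimes P\h$. Lemma \ref{lem:fid}, applied to $\mathscr{E}\otimes I$, gives a contraction $w=\sum w_{ij}\otimes e_{ij}$ with $w_{ij}\in\mathscr{E}'$ and $|\langle\xi_+,w\xi_-\rangle|=1$. The operator
$$
y=\kappa^{-1}\sum_{i,j}w_{ij}\otimes m_{ij}\otimes I
$$
is a contraction that commutes with $\mathscr{E}\otimes\M_1'\otimes\Bd(\h)$, and
$$
|\langle V_1\xi_+,yV_1\xi_-\rangle|=\kappa^{-1}|\langle\xi_+,w\xi_-\rangle|=\kappa^{-1}.
$$
The upper bound in Lemma \ref{lem:fid} now gives (\ref{eq:contract}). Since $\eta$ does not depend on $\mathscr{E}$, iteration gives $\|\chi_t\|\leq\eta^{\lfloor t\rfloor}\|\chi\|$.

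Now let $\rho,\rho'$ be as in (v), and put $s=t/2$ and $\mathscr{E}=\Bd(\mathfrak{r})\otimes\M_s'$. Let $\varphi,\varphi'$ be the states on $\mathscr{E}\otimes\Bd(\h)$ obtained from $\rho,\rho'$ at time $s$. Their difference is balanced, and each gives weight at most $\epsilon_s=\|V_s^*(I-P)V_s\|$ to $I-P$. Fix a unit vector $e\in P\h$ and define the unital completely positive map
$$
\Theta(X)=PXP+\langle e,Xe\rangle(I-P).
$$
By the Cauchy--Schwarz inequality, composition with ${\rm id}\otimes\Theta$ changes each of $\varphi,\varphi'$ by at most $2\sqrt{\epsilon_s}+\epsilon_s\leq3\sqrt{\epsilon_s}$. The difference of the two new states is balanced and supported by $P$. The distance in (v) is therefore at most
$$
6\sqrt{\epsilon_s}+2\eta^{\lfloor s\rfloor}.
$$
Finally, $V_s^*(I-P)V_s$ solves a finite-dimensional linear differential equation with constant coefficients. Since it tends to zero, it does so exponentially.
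\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:unobs}, statement (ii) is equivalent to $\Nc=\{0\}$ and does not depend on $T$.

The implication (i)$\Rightarrow$(v) follows from Lemma \ref{lem:support} and Proposition \ref{prop:decouple}. If (ii) holds, then $\Phi_1(\M_1)=\Bd(\h)$, and Proposition \ref{prop:decouple} with $P=I$ gives (v). Taking $\mathfrak{r}=\mathbb{C}$ in (v) and restricting to $\Bd(\h)$ shows that any two solutions of the master equation approach each other. A stationary state always exists in finite dimension, so (v)$\Rightarrow$(i).

If (iii) holds and $\delta\in\Nc$, then $\Tr(\delta X)=\lim_t\Tr(\delta\,\Phi_t(R_t(X)))=0$ for all $X$, so (ii) holds. If (iv) holds and $\delta\in\Nc$, then the normal functional given by $\delta\otimes|\Omega\rangle\langle\Omega|$ vanishes on the increasing algebras $\mathscr{O}_t$. It therefore vanishes on $\Bd(\h)\otimes\M$, and again (ii) holds. It remains to derive (iii) and (iv) from (v).

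\medskip
(v)$\Rightarrow$(iii). We follow the usual construction of a decoder from decoupling \cite{KSW08}. Write $\varepsilon_t=ce^{-\gamma t}$ for the bound in (v). Let $\mathfrak{r}$ and $\mathfrak{d}$ be copies of $\h$, let $(e_i)$ be an orthonormal basis of $\h$, and put $e=e_1$. In $\mathfrak{r}\otimes(\h\otimes\F_t)\otimes\mathfrak{d}$ consider
$$
\zeta=d^{-1/2}\sum_ie_i\otimes V_te_i\otimes e,\qquad
\xi=d^{-1/2}\sum_ie_i\otimes V_te\otimes e_i.
$$
They arise from two initial states on $\mathfrak{r}\otimes\h$ with the same marginal $I/d$ on $\mathfrak{r}$. By (v), the states that they define on $\Bd(\mathfrak{r}\otimes\h)\otimes\M_t'$ differ by at most $\varepsilon_t$. The commutant of this algebra is $\M_t\otimes\Bd(\mathfrak{d})$. Lemma \ref{lem:fid} gives a contraction $y$ in the commutant with $\langle\xi,y\zeta\rangle\geq1-\varepsilon_t/2$. Hence $\|y\zeta-\xi\|^2\leq\varepsilon_t$ and $\|y^*\xi-\zeta\|^2\leq\varepsilon_t$.

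Define isometries by $\Lambda\psi=V_t\psi\otimes e$ and $\Lambda'\psi=V_te\otimes\psi$. The operator norm is at most the Hilbert--Schmidt norm, so
$$
\|y\Lambda-\Lambda'\|\leq\sqrt{d\varepsilon_t},\qquad\|y^*\Lambda'-\Lambda\|\leq\sqrt{d\varepsilon_t}.
$$
Let $\iota:\F_t\to\F_t\otimes\mathfrak{d}$ be the map $\phi\mapsto\phi\otimes e$, and put
$$
S_t(X)=\iota^*y^*(I\otimes X)y\,\iota\in\M_t,
$$
where $X$ acts on $\mathfrak{d}$. This map is completely positive and $S_t(I)\leq I$. We have $\iota V_t=\Lambda$, $(I\otimes X)\Lambda'=\Lambda'X$ and $\iota^*\Lambda=V_t$. Therefore
\begin{equation}
\|S_t(X)V_t-V_tX\|\leq2\sqrt{d\varepsilon_t}\,\|X\|. \label{eq:intertwine}
\end{equation}
The same calculation proves (\ref{eq:intertwine}) for $X\in\Bd(\mathcal{H}\otimes\h)$, for any Hilbert space $\mathcal{H}$, with ${\rm id}\otimes S_t$ in place of $S_t$. Multiplying by $V_t^*$ gives $\|\Phi_t\circ S_t-{\rm id}\|_{\rm cb}\leq2\sqrt{d\varepsilon_t}$. The unital completely positive map
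$$
R_t(X)=S_t(X)+\langle e,Xe\rangle(I-S_t(I))
$$
then satisfies $\|\Phi_t\circ R_t-{\rm id}\|_{\rm cb}\leq4\sqrt{d\varepsilon_t}$, which proves (iii).

\medskip
(v)$\Rightarrow$(iv). By (\ref{eq:local}), each $\mathscr{O}_t$ is contained in $\Bd(\h)\otimes\M$. Conversely, let $X\in\Bd(\h)\otimes\M_r$ and $t\geq r$. Apply $S_t$ to the system factor of $U(t)XU(t)^*\in\Bd(\h)\otimes\M_t$, and place the result in the fields of the interval $[t,2t]$. This gives $m_t\in\M_{2t}$ with $\|m_t\|\leq\|X\|$. Put $O_t=U(2t)^*m_tU(2t)\in\mathscr{O}_{2t}$. For $\phi\in\h\otimes\F_t$ we have $U(2t)(\phi\otimes\Omega)=V_tU(t)\phi$, where $\Omega$ now denotes the vacuum after time $t$. Hence (\ref{eq:intertwine}) yields
$$
\|(O_t-X)(\phi\otimes\Omega)\|\leq2\sqrt{d\varepsilon_t}\,\|X\|\,\|\phi\|.
$$
The subspaces $\h\otimes\F_t\otimes\Omega$ increase and have dense union, so $O_t\to X$ strongly. The operators $X$ considered here generate $\Bd(\h)\otimes\M$, and (iv) follows.
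\end{proof}

\begin{remark}
\label{rem:main}
We add some comments on the theorem and its hypotheses.
\begin{enumerate}
\item Van Handel proved that an observable quantum filter is stable \cite[Theorem 2.5, Proposition 4.3 and Lemma 5.1]{vH09}. Under (i), the heterodyne filter started from any state $\rho'$ with $\ker\rho'\subset\ker\rho$ therefore approaches, in the mean, the filter started from the true state $\rho$.

\item The analogous statement for repeated interactions is false. Let a qubit interact with successive four-level probes through $\sum_{j=0}^3u_j\otimes|j\rangle\langle j|$, where the $u_j$ are the identity and the Pauli matrices. Let each probe be in a faithful diagonal state. The qubit relaxes to $I/2$, but the joint state of the probes never changes, so they carry no information about it.

\item The proof of Proposition \ref{prop:words} depends on the strict inequality $q_a<1$, which expresses the commutation relations of the fields. For classical white noise, formally $q_a=1$, the evolution is a random unitary and the noise is independent of the initial state. The theorem asserts no lower bound on $\gamma$ that is uniform in the temperature.

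\item All output fields must be retained in general. If two fields of equal temperature couple identically to the system, they receive the same information, so for $d>1$ the no-cloning theorem forbids recovery from either one alone.
\end{enumerate}
\end{remark}

\subsection{Systems driven by correlated Gaussian fields}
\label{sec:networks}

Two systems that relax separately need not relax together when their noises are correlated. For instance, two identical qubits subject to the same classical random Hamiltonian conserve the singlet state. Statement (v) shows that this cannot happen for distinct quantum fields, however strongly they are correlated or entangled.

\begin{corollary}
\label{cor:network}
Let $\h=\h_1\otimes\cdots\otimes\h_k$ be finite-dimensional, and partition the fields (\ref{eq:AW}) into $k$ groups. Suppose that $L_a$ acts on $\h_i$ when $a$ is in the $i$-th group, and that $H=\sum_iH_i$ with $H_i$ acting on $\h_i$. Then the joint master equation has a unique stationary state if and only if the master equation of each subsystem has one. In that case every joint state converges to it exponentially.
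\end{corollary}
\begin{proof}
Subsystem $i$ is a model of the form (\ref{eq:AW}), (\ref{eq:QSDE}) on the same Fock space. Denote its field algebra, noise differential and evolution by $\M_t^{(i)}$, $d\Xi_i$ and $U_i(t)$. Fields in different groups commute. Hence the $U_i(t)$ commute, by (\ref{eq:local}), and $d\Xi_id\Xi_j=d\Xi_jd\Xi_i$. The It\={o} rule then gives $U(t)=U_1(t)\cdots U_k(t)$.

Assume that each subsystem has a unique stationary state $\rho_i$. Put $\tilde U=\prod_{j\neq i}U_j(t)$. For $X\in\Bd(\h)$ we have
$$
U(t)^*XU(t)=U_i(t)^*(\tilde U^*X\tilde U)U_i(t),\qquad\tilde U^*X\tilde U\in\Bd(\h)\otimes(\M_t^{(i)})'.
$$
Apply (v) to subsystem $i$, with the other subsystems as $\mathfrak{r}$. It shows that replacing $\rho$ by $\rho_i\otimes\Tr_{\h_i}\rho$ changes $e^{t\Lc}\rho$ by an exponentially small amount. After doing this for $i=1,\ldots,k$, the initial state is $\rho_1\otimes\cdots\otimes\rho_k$, whatever $\rho$ was. So all solutions approach each other exponentially.

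Conversely, if the joint stationary state is unique, then all joint solutions converge to it by Theorem \ref{thm:main}. Each marginal obeys the master equation of its subsystem, which therefore has a unique stationary state.
\end{proof}

An example is the dissipative distribution of entanglement by two-mode squeezed light, studied for atoms in \cite{KC04} and for particular chains in \cite{ZPAI13}. Let $H_0=H_0^*$ and $L_0$ be matrices such that $H_0,L_0,L_0^*$ have no common nontrivial invariant subspace. Suppose that an excitation number $K=K^*$ satisfies $[K,H_0]=0$ and $[K,L_0]=-L_0$. For $N>0$, drive the systems $(H_0,L_0)$ and $(-H_0^{\#},L_0^{\#})$ by the fields
$$
B_1=\sqrt{N+1}\,A_1+\sqrt N\,A_2^*,\qquad B_2=\sqrt{N+1}\,A_2+\sqrt N\,A_1^*,
$$
respectively. Each system sees a thermal field. As in the proof of Lemma \ref{lem:support}, the support of any of its stationary states is an invariant subspace, so all of them are faithful. There is then only one, since a line through two of them would contain a stationary state that is not faithful.

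Identify the vector $\sum X_{ij}e_i\otimes e_j$ with the matrix $X$. The joint coefficients act by
$$
\ell_1X=\sqrt{N+1}\,L_0X-\sqrt N\,XL_0,\qquad\ell_2X=\sqrt{N+1}\,XL_0^*-\sqrt N\,L_0^*X,
$$
and $HX=[H_0,X]$. All three annihilate $X=q^{K/2}$, where $q=N/(N+1)$. By Corollary \ref{cor:network}, every initial state converges exponentially to the pure entangled state proportional to this vector. The interactions within $H_0$ may be arbitrary, subject to the stated conservation and irreducibility assumptions.

\section{Conclusion}
\label{sec:conclu}

For finite-dimensional MIMO systems driven by zero-mean jointly Gaussian white noise, we have shown that uniqueness of the stationary state is equivalent to observability under heterodyne detection of all outputs, and to exponentially accurate recovery of the initial quantum state from those outputs. The purifying fields of the Araki--Woods representation are thus never needed to retrieve the state of a relaxing system. The recovery operation acts jointly on the stored output and is obtained here by an existence argument. We have not determined the optimal rate, or how well the recovery can be approximated by a coherent observer of a given size, and we have not treated infinite-dimensional systems or coloured noise.

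\begin{thebibliography}{99}

\bibitem{Bel92} V.~P. Belavkin, ``Quantum stochastic calculus and quantum nonlinear filtering,'' \emph{J. Multivariate Anal.}, vol.~42, pp.~171--201, 1992.

\bibitem{BvHJ07} L.~Bouten, R.~van Handel, and M.~R. James, ``An introduction to quantum filtering,'' \emph{SIAM J. Control Optim.}, vol.~46, pp.~2199--2241, 2007.

\bibitem{Nur14} H.~I. Nurdin, ``Quantum filtering for multiple input multiple output systems driven by arbitrary zero-mean jointly Gaussian input fields,'' \emph{Russ. J. Math. Phys.}, vol.~21, pp.~386--398, 2014.

\bibitem{Gou25} J.~Gough, ``Quantum filtering at finite temperature,'' arXiv:2510.04967, 2025.

\bibitem{GR26} J.~Gough and D.~Rees, ``Quantum filtering for squeezed noise inputs,'' arXiv:2601.12564, 2026.

\bibitem{BG07} D.~Burgarth and V.~Giovannetti, ``Full control by locally induced relaxation,'' \emph{Phys. Rev. Lett.}, vol.~99, 100501, 2007.

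\bibitem{KSW08} D.~Kretschmann, D.~Schlingemann, and R.~F. Werner, ``The information-disturbance tradeoff and the continuity of Stinespring's representation,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, pp.~1708--1717, 2008.

\bibitem{VGPZ17} B.~Vermersch, P.-O. Guimond, H.~Pichler, and P.~Zoller, ``Quantum state transfer via noisy photonic and phononic waveguides,'' \emph{Phys. Rev. Lett.}, vol.~118, 133601, 2017.

\bibitem{XZJR17} Z.-L. Xiang, M.~Zhang, L.~Jiang, and P.~Rabl, ``Intracity quantum communication via thermal microwave networks,'' \emph{Phys. Rev. X}, vol.~7, 011035, 2017.

\bibitem{vH09} R.~van Handel, ``The stability of quantum Markov filters,'' \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, vol.~12, pp.~153--172, 2009; arXiv:0709.2216.

\bibitem{KM00} B.~K\"ummerer and H.~Maassen, ``A scattering theory for Markov chains,'' \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, vol.~3, pp.~161--176, 2000.

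\bibitem{Goh04} R.~Gohm, ``K\"ummerer--Maassen scattering theory and entanglement,'' \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, vol.~7, pp.~271--279, 2004.

\bibitem{GKL06} R.~Gohm, B.~K\"ummerer, and T.~Lang, ``Non-commutative symbolic coding,'' \emph{Ergodic Theory Dynam. Systems}, vol.~26, pp.~1521--1548, 2006.

\bibitem{Goh12} R.~Gohm, ``Weak Markov processes as linear systems,'' arXiv:1206.0378, 2012.

\bibitem{GHK17} R.~Gohm, F.~Haag, and B.~K\"ummerer, ``Universal preparability of states and asymptotic completeness,'' \emph{Commun. Math. Phys.}, vol.~352, pp.~59--94, 2017; arXiv:1605.00315.

\bibitem{HP84} R.~L. Hudson and K.~R. Parthasarathy, ``Quantum Ito's formula and stochastic evolutions,'' \emph{Commun. Math. Phys.}, vol.~93, pp.~301--323, 1984.

\bibitem{KRP92} K.~R. Parthasarathy, \emph{An Introduction to Quantum Stochastic Calculus}. Basel: Birkh\"auser, 1992.

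\bibitem{Wil36} J.~Williamson, ``On the algebraic problem concerning the normal forms of linear dynamical systems,'' \emph{Amer. J. Math.}, vol.~58, pp.~141--163, 1936.

\bibitem{Ara63} H.~Araki, ``A lattice of von Neumann algebras associated with the quantum theory of a free Bose field,'' \emph{J. Math. Phys.}, vol.~4, pp.~1343--1362, 1963.

\bibitem{Uhl76} A.~Uhlmann, ``The `transition probability' in the state space of a $*$-algebra,'' \emph{Rep. Math. Phys.}, vol.~9, pp.~273--279, 1976.

\bibitem{Haa75} U.~Haagerup, ``The standard form of von Neumann algebras,'' \emph{Math. Scand.}, vol.~37, pp.~271--283, 1975.

\bibitem{Gau60} M.~Gaudin, ``Une d\'emonstration simplifi\'ee du th\'eor\`eme de Wick en m\'ecanique statistique,'' \emph{Nucl. Phys.}, vol.~15, pp.~89--91, 1960.

\bibitem{dB05} C.~de Boor, ``Divided differences,'' \emph{Surv. Approx. Theory}, vol.~1, pp.~46--69, 2005.

\bibitem{KC04} B.~Kraus and J.~I. Cirac, ``Discrete entanglement distribution with squeezed light,'' \emph{Phys. Rev. Lett.}, vol.~92, 013602, 2004.

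\bibitem{ZPAI13} S.~Zippilli, M.~Paternostro, G.~Adesso, and F.~Illuminati, ``Entanglement replication in driven dissipative many-body systems,'' \emph{Phys. Rev. Lett.}, vol.~110, 040503, 2013.

\end{thebibliography}

\end{document}
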